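# THE PRICE OF EVIDENCE CONSISTENCY: A SQUARE-ROOT THRESHOLD FOR RANKINGS FROM PAIRWISE COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard is *evidence consistent* if deleting some models, together with their comparisons, leaves the order of the others unchanged. This property is easy to check. How much data does an accurate algorithm need to pass the check? We study $M$ models with Bradley–Terry preferences, nonadaptive comparisons, and a random seed shared across reruns. With probability $0.99$, the ranking must respect every utility gap above $\varepsilon$, and no deletion of up to $r$ models may reverse any pair. For $3\le r\lesssim\sqrt M/\log^{3/2}M$, the optimal number of comparisons per pair is $r^2/\varepsilon^2$, up to a factor $O(\log^2M)$. For $r\gtrsim\sqrt M$, it is $\Theta(M^3/\varepsilon^2)$. The total cost therefore jumps from about $M^3$ to $M^5$ while $r$ changes by a polylogarithmic factor. Heterogeneity turns this jump into an impossibility. If preferences may differ on a fraction of order $\varepsilon/\sqrt M$ of a nonatomic population, the same budget still suffices below the threshold, and no finite budget suffices above it.

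## 1 INTRODUCTION

The set of models on a leaderboard keeps changing, and removing one model can reorder the rest (Oyarhoseini et al., 2026). To detect such reversals, Anonymous (2026) proposed *evidence consistency*, a data-level form of independence of irrelevant alternatives (Arrow, 1950). An auditor reruns the ranking algorithm on subsets of the models, with its seed fixed, and checks that each pair keeps its order. That work shows that evidence consistency can be validated, although ranking error in general cannot.

A test is useful only if a good algorithm can pass it. The alphabetical ranking passes this one, so the issue is whether consistency can be combined with accuracy. Arrow's theorem does not decide the matter. As Anonymous (2026) observes, the ordering by mean utility does not depend on the candidate set. Any obstruction must come from estimating that ordering. We therefore ask:

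*How many comparisons are needed for a ranking that is accurate and survives the deletion of any $r$ models?*

We prove four results, all for comparisons scheduled before outcomes are seen.

1. **Many deletions are expensive.** For $r\gtrsim\sqrt M$, a total of $\Theta(M^5/\varepsilon^2)$ comparisons is necessary and sufficient under an exact Bradley–Terry model. Accuracy alone needs only $O(M\log M/\varepsilon^2)$. Surviving the deletion of a vanishing fraction of the models thus costs as much as consistency across all subsets (Theorem 1).
2. **Fewer deletions are far cheaper.** For $r\lesssim\sqrt M/\log^{3/2}M$, an explicit polynomial-time algorithm uses $O(M^2r^2\log^2M/\varepsilon^2)$ comparisons (Theorem 2(i)).
3. **That algorithm is nearly optimal.** For $3\le r\le\sqrt M$, every algorithm needs $\Omega(M^2r^2/\varepsilon^2)$ comparisons (Theorem 2(ii)).
4. **Slight heterogeneity gives an Arrow-type impossibility.** Suppose that contexts are nonatomic and that preferences may differ on a fraction of order $\varepsilon/\sqrt M$ of them. For $r\gtrsim\sqrt M$, no algorithm is reliably accurate and consistent at any sample size (Theorem 3).

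Section A discusses earlier work, and Section B contains the longer proofs.

## 2 PROBLEM SETUP

Let $\mathcal M=\{1,\dots,M\}$, let $1\le r\le M-2$, and let $0<\varepsilon\le1/16$. Fix $\beta>0$ and put $g(t)=1/(1+\exp(-\beta t))$. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $\beta$ unless we say otherwise.

**Preference model.** An instance consists of utilities $u\in[0,1]^M$ and win probabilities
$$p_{ab}=g(u_a-u_b+\xi_{ab}),\qquad \xi_{ba}=-\xi_{ab},\qquad|\xi_{ab}|\le\rho .$$
The parameter $\rho\in[0,1]$ measures misspecification, and $\rho=0$ is the Bradley–Terry model. Contexts are added in Section 4.

**Comparison data.** An algorithm draws a seed $\omega$ and uses it to select a *design*, which is a list of $n\binom M2$ pairs for an integer $n\ge1$. The dataset $S$ contains one independent outcome for each entry of the list. We define the *noise level*
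$$h:=n^{-1/2}+\rho .$$
Our lower bounds hold for every design, including independent draws from any pair distribution. Our algorithms compare each pair exactly $n$ times. If pairs are instead drawn uniformly, $CM^2(n+\log M)$ draws supply these comparisons with probability at least $1-1/M$.

### 2.1 Accuracy and Evidence Consistency

For $K\subseteq\mathcal M$, let $S_K$ consist of the comparisons within $K$. The algorithm returns a ranking $\sigma^K=\mathcal A(K,S_K,\omega)$ of $K$. It may know all the parameters above, but not $u$ or $\xi$.

**Definition 1** (Accuracy). *A run is $\varepsilon$-accurate if $\sigma^{\mathcal M}$ places $a$ above $b$ whenever $u_a-u_b>\varepsilon$.*

**Definition 2** (Consistency). *A run is $r$-consistent if $\sigma^K$ is the restriction of $\sigma^{\mathcal M}$ to $K$ for every $K$ with $|K|\ge M-r$.*

Definition 2 says that the evidence-consistency error of Anonymous (2026) is zero on these candidate sets. A run *succeeds* if it is both $\varepsilon$-accurate and $r$-consistent. The *failure probability* of an algorithm is taken over the seed and the data, in the worst case over instances.

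The shared seed cannot be dispensed with.

**Proposition 1** (Deterministic algorithms fail). *Let $M\ge4$, $r=M-2$ and $\rho=0$. For every $n$, a deterministic algorithm has failure probability at least $1/2$.*

*Proof.* Suppose otherwise, and set $u_1=1/2$. The probability that $a$ precedes model $1$ in $\sigma^{\{1,a\}}$ is a continuous function of $u_a$. It is below $1/2$ at $u_a=0$ and above $1/2$ at $u_a=1$. Choose each $u_a$ so that it equals $1/2$. These $M-1$ verdicts are then independent fair coins, independent of the verdicts on all other pairs. At most $M$ of their patterns insert model $1$ into a given order of the other models. The run thus succeeds with probability at most $M/2^{M-1}\le1/2$, a contradiction. □

## 3 THE COST OF CONSISTENCY UNDER MANY AND FEW DELETIONS

Both of our algorithms start from the same estimates. Clip the empirical win rate $\widehat p_{ab}$ to $[g(-2),g(2)]$ and apply $g^{-1}$ to obtain $\widehat\theta_{ab}=-\widehat\theta_{ba}$. Set $\widehat\theta_{aa}=0$, and write
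$$e_{ab}:=\widehat\theta_{ab}-(u_a-u_b),\qquad e_{\max}:=\max_{a,b}|e_{ab}|.$$
Since $|e_{ab}|\le\rho+C|\widehat p_{ab}-p_{ab}|$, Hoeffding's inequality gives
$$\mathbb E\,e_{ab}^2\le Ch^2,\qquad \mathbb E\,e_{\max}\le Ch\sqrt{\log M}.\tag{1}$$

### 3.1 Many Deletions

**Theorem 1** (The rate above the threshold).

*(i) For every $r$, some algorithm has failure probability at most $CM^3h^2/\varepsilon^2$.*

*(ii) For every $p_0\in(0,1)$ there is a constant $C_0=C_0(p_0,\beta)$ with the following property. If $r\ge C_0\sqrt M$ and an algorithm has failure probability $\delta\le1-p_0$, then*
$$\delta\ge\frac{M^3h^2}{C_0\,\varepsilon^2}.$$

For $r\ge C\sqrt M$, the optimal failure probability is therefore $\Theta(\min\{1,M^3h^2/\varepsilon^2\})$.

*Proof of (i).* The seed gives each model an independent handicap $t_a$, uniform on $[0,\varepsilon/2]$. Direct an edge from $a$ to $b$ when $D_{ab}:=\widehat\theta_{ab}+t_a-t_b>0$. On input $K$, return the tournament on $K$ if it is transitive, and any ranking otherwise.

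If $a\to b\to c\to a$, then $D_{ab},D_{bc},D_{ca}$ are positive and sum to $z=e_{ab}+e_{bc}+e_{ca}$. Given the data and $t_b$, this confines each of $t_a$ and $t_c$ to an interval of length $|z|$. The cycle therefore has probability at most $4\mathbb Ez^2/\varepsilon^2\le Ch^2/\varepsilon^2$. Also, $\mathbb P(|e_{ab}|>\varepsilon/2)\le Ch^2/\varepsilon^2$. If there is no cyclic triple and $e_{\max}\le\varepsilon/2$, the run succeeds. A union bound finishes the proof. □

**Why $\sqrt M$ deletions are enough for the lower bound.** In part (ii), the audit may never look at a small candidate set. Concentration of measure nevertheless forces the algorithm to behave as if it did. Once the utilities and direct comparisons of $a$ and $b$ are fixed, any two likely sets of datasets lie within $O(\sqrt M)$ deletions of each other. The order of $a$ and $b$ is thus essentially determined by this local information.

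The main difficulty is that other comparisons reveal a great deal about $u_a$ and $u_b$. We show that a consistent algorithm can make almost no use of this. Its pairwise verdicts then behave like independent coins near their decision boundaries, and they form cycles. Section B.3 gives the details.

### 3.2 Few Deletions

A natural approach is to round scores to a randomly shifted grid. Comparisons determine scores only up to a common additive constant, however. If scores are centered at their mean, one deletion can move all $M$ of them by order $1/M$, and some score will often cross a grid line. A reference model does not help, because it may be the one deleted. We need an origin that moves with the scores and is much more stable than their mean.

**Phase-locked rounding.** Let $w=\varepsilon/2$, $J=\lceil\log_2M\rceil$, and $\lambda_j=2^{-j}w$ for $0\le j\le J$. The seed consists of independent standard complex Gaussians $\zeta_{aj}$, an offset $t$ uniform on $[0,w)$, and a random order of $\mathcal M$. On input $K$, the algorithm proceeds as follows.

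1. Compute the scores $s^K_a=|K|^{-1}\sum_{b\in K}\widehat\theta_{ab}$.
2. For each $j$, compute
$$Z^K_j=\sum_{a\in K}\zeta_{aj}\exp(2\pi i s^K_a/\lambda_j),\qquad L^K_j=\big\{x\in\mathbb R:\exp(2\pi ix/\lambda_j)=Z^K_j/|Z^K_j|\big\}.$$
3. Pick any $x_0^K\in L^K_0$. For $j=1,\dots,J$, let $x^K_j$ be the point of $L^K_j$ nearest to $x^K_{j-1}$.
4. Rank by decreasing $\lfloor(s^K_a-x^K_J+t)/w\rfloor$, breaking ties by the order in the seed.

Each $L_j^K$ is a grid of spacing $\lambda_j$, which divides $w$. The output therefore does not depend on the choice of $x_0^K$. Given the win counts, the algorithm uses $O(M^2)$ arithmetic operations, and it does not need to know $r$.

**Theorem 2** (The rate below the threshold).

*(i) For $r\le M/2$, phase-locked rounding has failure probability at most*
$$C\left(\frac{r\log^{3/2}M}{\sqrt M}+\frac{rh\log M}{\varepsilon}\right).$$

*(ii) If $r\ge3$ and some algorithm has failure probability at most $1/100$, then $h\le C\varepsilon/\min\{r,\sqrt M\}$.*

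Each sum $Z_j^K$ has size about $\sqrt M$, so removing $r\ll\sqrt M$ terms barely changes its phase. The finest level then locates the origin to well within $\varepsilon/M$. The threshold in the algorithm thus matches the concentration radius behind Theorem 1(ii). The two parts are proved in Sections B.1 and B.4.

Substituting $h=n^{-1/2}$ in the two theorems gives our main conclusion.

**Corollary 1** (Square-root threshold). *Let $\rho=0$, and let $n^\star$ be the least $n$ for which some algorithm has failure probability at most $1/100$. Then*
$$\frac{r^2}{C\varepsilon^2}\le n^\star\le\frac{Cr^2\log^2M}{\varepsilon^2}\quad\text{if }3\le r\le\frac{\sqrt M}{C\log^{3/2}M},$$
$$n^\star=\Theta\!\left(\frac{M^3}{\varepsilon^2}\right)\quad\text{if }r\ge C\sqrt M .$$

By contrast, accuracy alone is achieved by comparing each model $O(\log M/\varepsilon^2)$ times with one fixed opponent.

## 4 THE EFFECT OF MISSPECIFICATION AND HETEROGENEITY

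**Misspecification.** More data cannot reduce $h$ below $\rho$. In the first range of Corollary 1, the largest misspecification compatible with failure probability $1/100$ is therefore between $\varepsilon/(Cr\log M)$ and $C\varepsilon/r$. In the second range it drops to $\Theta(\varepsilon/M^{3/2})$.

**Heterogeneous preferences.** We now turn to the utility-based setting of Anonymous (2026). Each comparison comes with a fresh observed context $x\sim\mathcal D$. Model $a$ beats $b$ with probability $g(u(x,a)-u(x,b))$, where $u$ is measurable with values in $[0,1]$. Accuracy refers to the mean utilities $\mathbb E_{x\sim\mathcal D}\,u(x,a)$. A population is *$\alpha$-heterogeneous* if $u(x,\cdot)$ equals one fixed vector outside a set of $\mathcal D$-measure at most $\alpha$.

**Theorem 3** (An Arrow-type impossibility). *Let $0<\alpha\le1$.*

*(i) Over $\alpha$-heterogeneous populations, Theorems 1(i) and 2(i) hold with $h=n^{-1/2}+\alpha$.*

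*(ii) Let $\mathcal D$ be nonatomic and $\varepsilon\le1/64$. For every $p_0\in(0,1)$ there is a constant $C_1=C_1(p_0,\beta)$ with the following property. If*
$$r\ge C_1\sqrt M\qquad\text{and}\qquad\alpha\ge C_1\varepsilon/\sqrt M,$$
*then, for every $n$, every algorithm succeeds with probability less than $p_0$ on some $\alpha$-heterogeneous population.*

Take $\alpha=C_1\varepsilon/\sqrt M$ with $M$ large. Accuracy alone remains easy, because $\alpha$ is much smaller than $\varepsilon$. By part (i), the first upper bound of Corollary 1 also survives, with a different constant. Above the threshold, however, no estimator can reliably inherit the candidate-set independence of the mean-utility ranking. The proof is in Section B.5.

**What remains open.** We do not determine the cost between $\sqrt M/\log^{3/2}M$ and $\sqrt M$. Our lower bounds do not cover $r\in\{1,2\}$ or designs that adapt to outcomes. We also do not settle small $r$ under unrestricted heterogeneity.

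## REFERENCES

Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

Anonymous (2026). Validating rankings from pairwise comparisons. Under review at ICLR 2027.

Arrow, K. J. (1950). A difficulty in the concept of social welfare. *Journal of Political Economy*, 58(4).

Boyle, E., Dinur, I., Gilboa, N., Ishai, Y., Keller, N., and Klein, O. (2022). Locality-preserving hashing for shifts with connections to cryptography. In *ITCS*.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9(3).

Gölz, P., Haghtalab, N., and Yang, K. (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? In *NeurIPS*.

Gordienko, P., Jansen, C., Rodemann, J., and Schollmeyer, G. (2026). Beyond Arrow: From impossibility to possibility in multi-criteria benchmarking. arXiv:2602.07593.

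Huang, J. Y., Shen, Y., Wei, D., and Broderick, T. (2026). Dropping just a handful of preferences can change top large language model rankings. In *ICLR*.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *STOC*.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29(3).

Keller, N. (2012). A tight quantitative version of Arrow's impossibility theorem. *Journal of the European Mathematical Society*, 14(5).

Kitaev, A. Y. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, R., Soloff, J. A., Barber, R. F., and Willett, R. (2025). Assumption-free stability for ranking problems. arXiv:2506.02257.

Margulis, G. A. (1974). Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10(2).

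McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica*, 21(4).

Mossel, E. (2012). A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154.

Oyarhoseini, H., Lin, J., and Karimi, A.-H. (2026). A unified perturbation framework for analyzing leaderboard stability and manipulation. arXiv:2605.15761.

Shamir, E. and Spencer, J. (1987). Sharp concentration of the chromatic number on random graphs $G_{n,p}$. *Combinatorica*, 7(1).

## A RELATED WORK

Evidence consistency and the contextual model come from Anonymous (2026), which shows how to validate the property but does not study its cost. Leaderboard reversals have been measured by Huang et al. (2026) and Oyarhoseini et al. (2026), and Gordienko et al. (2026) examine Arrow's conditions for multi-criteria benchmarks. Liang et al. (2025) obtain stability under the removal of a typical observation by returning sets of rankings. Here a single ranking must survive every deletion of up to $r$ candidates. Gölz et al. (2025) and Aiyer and Shao (2026) study how heterogeneity limits the recovery of utility. In Theorem 3, the heterogeneity can be too small to threaten accuracy.

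The closest impossibility results are the quantitative Arrow theorems of Kalai (2002), Mossel (2012) and Keller (2012). They bound the probability of a cycle when voters submit random complete rankings and each pair is decided from the votes on that pair. We make no such locality assumption, and our lower bounds hold even when all users share one utility vector.

Several tools are borrowed. Rounding with a shared random offset is standard in replicable learning (Impagliazzo et al., 2022). Hashing that commutes with shifts is studied by Boyle et al. (2022), and refining a phase across dyadic scales follows Kitaev (1995). The lower bounds use the Hoeffding decomposition (Efron and Stein, 1981), vertex exposure (Shamir and Spencer, 1987), and a derivative formula in the style of Margulis (1974). Theorem 3 adapts the pair-by-pair construction of McGarvey (1953). It hides user types in random cells, as in Proposition 2 of Anonymous (2026).

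## B OMITTED TECHNICAL DETAILS AND PROOFS

### B.1 Proof of Theorem 2(i)

We use two Gaussian facts (Ledoux and Talagrand, 1991, Chapter 3). First, if the increments of one centered Gaussian process are dominated in $L^2$ by those of another, then its expected supremum is at most a constant times that of the other. Second, a seminorm $W$ of a centered Gaussian vector satisfies $\|W\|_3\le C\,\mathbb EW$.

Condition on the data. Throughout, $K$ ranges over sets of size at least $M-r$, and we omit the superscript when $K=\mathcal M$.

**Scores.** Let $\bar e_a=M^{-1}\sum_be_{ab}$. For all $a\in\mathcal M$, define
$$v^K_a:=\frac1{|K|}\sum_{b\in K}e_{ab}-\bar e_a=\frac1{|K|}\sum_{c\notin K}(\bar e_a-e_{ac}).$$
For $a\in K$, the score $s^K_a$ equals $s_a+v^K_a$ plus a constant depending only on $K$. Adding a constant to all scores translates all the grids equally and leaves the output unchanged. We may therefore take $s_a^K=s_a+v^K_a$.

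Define vectors $y^c$ by $y^c_a=(2r/M)(\bar e_a-e_{ac})$. Since $|K|\ge M/2$, each $v^K$ lies in the convex hull of $0,y^1,\dots,y^M$. All these vectors have sup norm at most $\Delta:=4re_{\max}/M$.

**Phases.** Fix $j$. The variables $\zeta'_a=\zeta_{aj}\exp(2\pi is_a/\lambda_j)$ are independent standard complex Gaussians, and
$$Z^K_j-Z_j=\sum_{a\in\mathcal M}\zeta'_a\big(\exp(2\pi iv^K_a/\lambda_j)-1\big)-\sum_{a\notin K}\zeta'_a\exp(2\pi iv_a^K/\lambda_j).$$
The second sum has modulus at most $r\max_a|\zeta'_a|$.

The real and imaginary parts of the first sum are Gaussian processes indexed by $v^K$. They vanish at $0$, and their increments have standard deviation at most $(2\pi/\lambda_j)\|v-v'\|_2$. Compare them and their negatives with the linear process $(2\pi/\lambda_j)\langle N,v\rangle$, where $N$ is a standard Gaussian vector. Over the convex hull, this process is maximized at one of $M+1$ points, each of norm at most $\Delta\sqrt M$. Hence $W_j:=\max_K|Z^K_j-Z_j|$ satisfies
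$$\mathbb EW_j\le C\sqrt{\log M}\,\big(r+\Delta\sqrt M/\lambda_j\big).$$

Put $\nu_j=W_j/|Z_j|$. Since $Z_j/\sqrt M$ is a standard complex Gaussian, $\||Z_j|^{-1}\|_{3/2}\le C/\sqrt M$. Since $W_j$ is a seminorm, Hölder's inequality gives
$$\mathbb E\nu_j\le C\sqrt{\log M}\,\big(r/\sqrt M+\Delta/\lambda_j\big).\tag{2}$$
Multiplying all the $\zeta_{aj}$ at level $j$ by one unit complex number preserves their law and $\nu_j$, and it rotates $Z_j$. Given $\nu_0,\dots,\nu_J$, the grids $L_0,\dots,L_J$ are therefore independent and uniformly translated.

**Origin.** Suppose that every $\nu_j\le1/2$. This fails with probability at most $2\sum_j\mathbb E\nu_j$. The arguments of $Z_j^K$ and $Z_j$ then differ by at most $\arcsin\nu_j\le\pi\nu_j/2$. Thus
$$L^K_j=L_j+\tau^K_j,\qquad|\tau^K_j|\le\nu_j\lambda_j/4 .$$
Choose $x_0\in[0,w)$ and $x^K_0=x_0+\tau_0^K$. By induction, $x^K_j=x_j+\tau^K_j$ for all $K$ and $j$, unless some $x_{j-1}$ lies within $\lambda_j(2\nu_{j-1}+\nu_j)/4$ of a midpoint between consecutive points of $L_j$. Given the $\nu$'s, this exception has probability at most $\nu_{j-1}+\nu_j$ at level $j$.

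**Rounding.** Outside these exceptions, $s^K_a-x^K_J$ differs from $s_a-x_J$ by at most $\Delta+\nu_J\lambda_J$, for all $K$ and $a\in K$. Over the choice of $t$, the probability that any rounded value changes is at most
$$2M(\Delta+\nu_J\lambda_J)/w\le2M\Delta/w+2\nu_J.$$
By (2) and $\sum_j\lambda_j^{-1}\le4M/w$, the probability of inconsistency given the data is at most
$$C\left(\frac{r\log^{3/2}M}{\sqrt M}+\frac{re_{\max}\sqrt{\log M}}{\varepsilon}\right).$$

Finally, suppose that $e_{\max}\le\varepsilon/4$. Then $u_a-u_b>\varepsilon$ implies $s_a-s_b>w$, so the run is accurate. The probability that $e_{\max}>\varepsilon/4$ is at most $4\mathbb Ee_{\max}/\varepsilon$. Averaging over the data and using (1) proves the claim. □

### B.2 A Common Setting for the Lower Bounds

We use three standard properties of Fisher information. It adds over independent observations. It does not increase under a Markov kernel. If it is at most $I$, then the probability of any event is $\sqrt I$-Lipschitz in the parameter.

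Let $\mu_L$ have density $L^{-1}\cos^2(\pi t/(2L))$ on $[-L,L]$. The square root of this density is Lipschitz on $\mathbb R$, so these properties apply to its location family, whose Fisher information is $\pi^2/L^2$. Write $\mu=\mu_{8\varepsilon}$. Its density satisfies
$$\frac1{16\varepsilon}\le\mu(t)\le\frac1{8\varepsilon}\qquad\text{for }|t|\le4\varepsilon.\tag{3}$$
We subtract $1/2$ from all utilities, so that $\mu$ is a valid prior.

**Definition 3** ($h$-experiment). *Draw the $u_a$ independently from $\mu$. Given $u$, draw independent finite-valued observations $X_{ab}\sim Q^{ab}_{u_a-u_b}$, one for each pair. Each $Q_d^{ab}(x)$ is positive and smooth in $d\in\mathbb R$. The family $Q^{ab}$ has Fisher information at most $I_{ab}$, and the average of $I_{ab}$ over pairs is at most $h^{-2}$.*

To obtain such an experiment from Section 2, draw $u$ from this prior. Draw the $\xi_{ab}$, $a<b$, independently from $\mu_\rho$, or set them to zero if $\rho=0$. By averaging, fix a seed whose failure probability under this prior is at most that of the algorithm. The design is now fixed. Let $X_{ab}$ list the $n_{ab}$ outcomes of the pair $\{a,b\}$.

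Revealing $\xi_{ab}$ shows that the information in $X_{ab}$ is at most $\beta^2n_{ab}/4$. Revealing $u_a-u_b+\xi_{ab}$ instead shows that it is at most $\pi^2/\rho^2$. The average information is thus at most $C/h^2$, and we have an $(h/C)$-experiment.

It therefore suffices to prove Theorems 1(ii) and 2(ii) for a deterministic algorithm in an $h$-experiment. Let $G$ be the set of datasets on which the algorithm is $r$-consistent. Let $\sigma(X)$ be its full ranking, and let $X_{-c}$ denote $X$ with model $c$ deleted. Definition 2 immediately gives the following.

**Lemma 1.** *If $X,X'\in G$ agree after a set $R$ of at most $r$ models is deleted, then $\sigma(X)$ and $\sigma(X')$ order $\mathcal M\setminus R$ identically.*

### B.3 Proof of Theorem 1(ii)

In this section, $C$ may depend on $p_0$ but not on $C_0$. Since $M\ge r\ge C_0\sqrt M$, we may assume that $M$ is large.

We may also assume that $h\le\varepsilon$. Indeed, an experiment with $h>\varepsilon$ is also an $\varepsilon$-experiment, for which the argument below gives the impossible bound $\delta\ge M^3/C$.

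Put $\eta=p_0/10$, and let $\kappa\in(0,1)$ be a small constant chosen in Step 5. If $\delta\ge\kappa^2M^3h^2/\varepsilon^2$, we are done. Otherwise,
$$\delta\le\sqrt\delta\le\kappa M^{3/2}h/\varepsilon.\tag{4}$$

**Step 1: choosing a typical triple.** For $A\subseteq\mathcal M$, let $\mathcal F_A$ be generated by the utilities and observations within $A$. Define
$$\gamma_A=\mathbb P(G\mid\mathcal F_A),\qquad H_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\gamma_B .$$
Then $\gamma_A=\sum_{B\subseteq A}H_B$ and $H_\emptyset=\mathbb P(G)\ge10\eta$.

Given $\mathcal F_{A\cap B}$, the fields $\mathcal F_A$ and $\mathcal F_B$ are independent. Hence $\mathbb E[\gamma_A\mid\mathcal F_B]=\gamma_{A\cap B}$, and so $\mathbb E[H_A\mid\mathcal F_B]=0$ unless $A\subseteq B$. The $H_A$ are therefore orthogonal, and
$$\sum_{A\ne\emptyset}\mathbb EH_A^2=\operatorname{Var}(\mathbb 1_G)\le\delta .$$
Let $\mathcal S$ be the success event. The same decomposition of $\mathbb 1_{\mathcal S}$ shows that $\operatorname{Var}\mathbb P(\mathcal S\mid\mathcal F_A)$ averages to at most $1/M$ over pairs $A$.

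Applying Markov's inequality to a uniformly random triple, we find $\{a,b,c\}$ such that
$$\mathbb EH_A^2\le C\delta/M^{|A|}\qquad\text{for all nonempty }A\subseteq\{a,b,c\},\tag{5}$$
and such that every pair $A$ and every model $m$ in the triple satisfy
$$\operatorname{Var}\mathbb P(\mathcal S\mid\mathcal F_A)\le\frac CM,\qquad I_A\le\frac C{h^2},\qquad\sum_{m'\neq m}I_{mm'}\le\frac{CM}{h^2}.\tag{6}$$

**Step 2: no single utility value is exceptional.** The law of the data depends only on utility differences. Increasing $u_m$ by $t$ thus has the same effect as translating the priors of all other models by $-t$. It follows that $H_{\{m\}}$ is a $(C\sqrt M/\varepsilon)$-Lipschitz function of $u_m$.

Suppose that $|H_{\{m\}}|>\eta$ somewhere in $[-4\varepsilon,4\varepsilon]$. Then it exceeds $\eta/2$ on a subinterval of length $\varepsilon/(C\sqrt M)$. By (3), $\mathbb EH_{\{m\}}^2\ge1/(C\sqrt M)$, which contradicts (5) for large $M$. Thus, for $m\in\{a,b,c\}$,
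$$|H_{\{m\}}|\le\eta\qquad\text{whenever }|u_m|\le4\varepsilon.\tag{7}$$

**Step 3: each pair has a local verdict.** Write $a\succ b$ for the event that $\sigma(X)$ places $a$ above $b$. Let $\gamma_{a\succ b}=\mathbb P(G,\ a\succ b\mid\mathcal F_{\{a,b\}})$. This is a function of $(u_a,u_b,X_{ab})$ that is continuous in the utilities. We claim that
$$\gamma_{a\succ b}\ge2\eta\quad\Longrightarrow\quad\mathbb P(G,\ b\succ a\mid\mathcal F_{\{a,b,c\}})\le\eta/2\ \text{ and }\ \gamma_{b\succ a}\le\eta/2.\tag{8}$$

Fix $(u_a,u_b,X_{ab})$. The law of $X_{-c}$ is unchanged by further conditioning on $\mathcal F_{\{a,b,c\}}$. Among the values of $X_{-c}$ with the given $X_{ab}$, let $U$ contain those that extend to a dataset in $G$ with $a\succ b$. Define $V$ in the same way for $b\succ a$.

Define the distance between two such values as the least number of models outside $\{a,b\}$ whose deletion makes them agree. This is a metric. By Lemma 1, with $c$ added to the deleted set, $U$ and $V$ are at distance at least $r$.

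Generate $X_{-c}$ from independent blocks, one for each $m\notin\{a,b,c\}$. Block $m$ contains $u_m$ and the independent randomness used to compare $m$ with $a$, with $b$, and with the models of earlier blocks. Changing this block affects only observations involving $m$. It thus changes $\operatorname{dist}(X_{-c},U)$ by at most one.

Let $z$ be the mean of this distance. The bounded differences inequality (McDiarmid, 1989) bounds each one-sided deviation of size $t$ by $\exp(-2t^2/M)$. For large $C_0$, this gives
$$\mathbb P(U)\,\mathbb P(V)\le\exp\!\Big(-\frac{2z^2+2(r-z)_+^2}{M}\Big)\le\exp(-r^2/M)\le\eta^2 .$$
Since $\mathbb P(U)\ge\gamma_{a\succ b}\ge2\eta$, we get $\mathbb P(V)\le\eta/2$, which proves (8). The same argument applies to every ordered pair in the triple.

Let $\psi(t)=\min\{1,(t/\eta-1)_+\}$, and define the *verdict*
$$F_{ab}=-F_{ba}:=\psi(\gamma_{a\succ b})-\psi(\gamma_{b\succ a})\in[-1,1].$$
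For utilities in $[-4\varepsilon,4\varepsilon]$, call $(u_a,u_b,X_{ab})$ *regular* if $|H_{\{a,b\}}|\le\eta$. At a regular point, (7) gives $\gamma_{a\succ b}+\gamma_{b\succ a}\ge7\eta$. By (8), one summand exceeds $2\eta$ and the other is at most $\eta/2$. Thus $F_{ab}=\pm1$ there, and $F_{ab}$ is locally constant in $(u_a,u_b)$.

**Step 4: the verdict is nearly a fair coin on a window of width comparable to $h$.** Write $u_b=s$ and $u_a=s+d$, where $|s|\le\varepsilon$ and $|d|\le3\varepsilon$. Define
$$f(s,d)=\sum_xQ^{ab}_d(x)\,F_{ab}(s+d,s,x).$$
Let $q(s,d)$ be the $Q_d^{ab}$-probability that $(s+d,s,x)$ is not regular. By (3), (5) and (4),
$$\iint q\,\mathrm ds\,\mathrm dd\le\frac{C\varepsilon^2\delta}{M^2}\le\frac{C\kappa\varepsilon h}{\sqrt M}.\tag{9}$$

Fix $x$. The translation argument of Step 2 shows that $\gamma_{a\succ b}$ and $\gamma_{b\succ a}$ are $(C\sqrt M/\varepsilon)$-Lipschitz in $s$. Changing $d$ affects only the remaining observations involving $a$, so by (6) they are $(C\sqrt M/h)$-Lipschitz in $d$. The same bounds hold for $F_{ab}$, whose derivatives vanish at regular points. Moreover, $\sum_x|\partial_dQ^{ab}_d(x)|\le\sqrt{I_{ab}}\le C/h$. Hence, almost everywhere on each coordinate line,
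$$|\partial_sf|\le\frac{C\sqrt M}{\varepsilon}\,q,\qquad|\partial_df|\le\frac Ch+\frac{C\sqrt M}{h}\,q .$$
Let $\bar f(d)$ be the average of $f(s,d)$ over $|s|\le\varepsilon$. Integrating these bounds and using (9) gives
$$|\bar f(d)-\bar f(d')|\le\frac{C|d-d'|}h+C\kappa,\qquad\int\sup_s|f(s,d)-\bar f(d)|\,\mathrm dd\le C\kappa h.\tag{10}$$

If $d>\varepsilon$, accuracy implies $\gamma_{a\succ b}\ge\mathbb P(\mathcal S\mid\mathcal F_{\{a,b\}})$. The right side has mean at least $10\eta$. By (6), it is at least $2\eta$ outside an event of probability $C/M$, and in that case $F_{ab}=1$ by (8). By (3), the average of $\bar f$ over $(\varepsilon,2\varepsilon]$ is then at least $1-C/M>0$. Symmetrically, its average over $[-2\varepsilon,-\varepsilon)$ is negative. The continuous function $\bar f$ therefore has a zero $d_0\in[-2\varepsilon,2\varepsilon]$.

Let $D_a=[d_0-\sqrt\kappa h,\ d_0+\sqrt\kappa h]$, which lies in $[-3\varepsilon,3\varepsilon]$. By (10),
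$$\frac1{|D_a|}\int_{D_a}\sup_s|f(s,d)|\,\mathrm dd\le C\sqrt\kappa.\tag{11}$$
The same argument for the pair $(c,b)$ gives an interval $D_c$.

**Step 5: the verdicts form a cycle.** Consider the event
$$\mathcal W=\{|u_b|\le\varepsilon,\ \ u_a-u_b\in D_a,\ \ u_c-u_b\in D_c\}.$$
By (3), $\mathbb P(\mathcal W)\ge\kappa h^2/(C\varepsilon^2)$. Also by (3), the conditional density of the three utilities is within a constant factor of uniform. Let
$$\Gamma=\tfrac14\big(1+F_{ab}F_{bc}+F_{bc}F_{ca}+F_{ca}F_{ab}\big).$$
When all verdicts are $\pm1$, $\Gamma$ indicates a cycle. By multilinearity, $\Gamma\in[0,1]$ in general. The three verdicts are independent given the utilities, and each product contains $F_{ab}$ or $F_{bc}$. Thus (11) gives
$$\mathbb E[\Gamma\mid\mathcal W]\ge\tfrac14-C\sqrt\kappa .$$

Now fix any pair $A$ in the triple. The third utility is independent of $\mathcal F_A$, and $\mathcal W$ confines it to an interval of length $2\sqrt\kappa h$. By (5) and (4),
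$$\mathbb P(A\text{ is not regular}\mid\mathcal W)\le\frac{C\delta}{M^2}\cdot\frac{\sqrt\kappa h/\varepsilon}{\kappa h^2/\varepsilon^2}\le C\sqrt{\kappa/M}.$$
Choose $\kappa$ small enough that, with conditional probability at least $1/8$, all three pairs are regular and their verdicts form a cycle.

On that event, every ranking contradicts at least one verdict. By (8), $\gamma_{\{a,b,c\}}\le3\eta/2$. Each of the six components indexed by a single model or a pair has absolute value at most $\eta$. Therefore
$$H_{\{a,b,c\}}\le\tfrac32\eta-10\eta+6\eta<-\eta .$$
Combining this with (5) yields
$$\frac{C\delta}{M^3}\ge\mathbb EH_{\{a,b,c\}}^2\ge\frac{\eta^2}8\,\mathbb P(\mathcal W)\ge\frac{\kappa h^2}{C\varepsilon^2},$$
as required. □

### B.4 Proof of Theorem 2(ii)

Here $\delta\le1/100$ and $M\ge r+2\ge5$.

**Step 1: repairing the algorithm.** Define
$$T(X)=\{c:\ X_{-c}=Y_{-c}\text{ for some }Y\in G\},\qquad G'=\{X:|T(X)|\ge4\}.$$
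Call such a $Y$ a witness for $c$. Note that $G\subseteq G'$.

For $X\in G'$, order $a$ and $b$ as $\sigma(Y)$ does, where $Y$ is a witness for some $c\in T(X)\setminus\{a,b\}$. Any two such witnesses agree after at most two deletions outside $\{a,b\}$. By Lemma 1, the choice does not matter. The resulting relation $\sigma'(X)$ is transitive, since some $c\in T(X)$ avoids any given triple. It equals $\sigma(X)$ on $G$.

Passing to witnesses costs at most two extra deletions. Hence Lemma 1 holds for $(G',\sigma')$ with $r-2$ in place of $r$.

Let $\mathcal B_a=\{a\in T(X),\ X\notin G'\}$. These events lie outside $G$, and at most three of them occur at once. Thus $\sum_a\mathbb P(\mathcal B_a)\le3\delta$. By Markov's inequality, we can fix a model $a$ with
$$\mathbb P(\mathcal B_a)\le C/M,\qquad\sum_{b\ne a}I_{ab}\le CM/h^2.\tag{12}$$

**Step 2: a Lipschitz position.** Fix $X_{-a}$, which determines whether $a\in T(X)$, and let $x=(X_{ab})_{b\ne a}$. If $a\notin T(X)$, set $k(x)=0$ for all $x$. Otherwise, for those $x$ with $X\in G'$, let $k(x)$ be the fraction of the other models that $\sigma'$ places below $a$.

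Suppose that two such vectors differ in $j$ coordinates. If $j\le r-2$, their values of $k$ differ by at most $j/(M-1)$, by Step 1. If $j\ge r-1$, their values differ by at most $1$. Thus $k$ is $1/(r-1)$-Lipschitz in Hamming distance. Extend it to all $x$ with the same Lipschitz constant and with values in $[0,1]$.

Suppose now that $x$ and $x'$ differ only in coordinate $b$, and that both datasets lie in $G'$. Their rankings agree on $\mathcal M\setminus\{a\}$ and on $\mathcal M\setminus\{b\}$. So the rankings are equal, or they differ by swapping $a$ with an adjacent $b$. Let $N(x)$ be the set of at most two neighbors of $a$ in $\sigma'$, taken to be empty outside $G'$. For all $x,x'$ that differ only in coordinate $b$, we conclude that
$$|k(x)-k(x')|\le\frac{\mathbb 1_{\mathcal B_a}(x)+\mathbb 1_{\mathcal B_a}(x')}{r-1}+\frac{\mathbb 1\{b\in N(x)\}}{M-1}.\tag{13}$$

**Step 3: the position moves slowly.** Write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on $u_a=s$, and let $\varphi(s)=\mathbb E_s\,k$. Put $\ell_b=\partial_s\log Q^{ab}_{s-u_b}(X_{ab})$. Given $u$ and $X_{-a}$, the $\ell_b$ are independent and centered, with variances at most $I_{ab}$.

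Let $x^b$ be $x$ with coordinate $b$ resampled, and let $\ell'_b$ be the corresponding new value of $\ell_b$. Then
$$\varphi'(s)=\sum_b\mathbb E_s[k\ell_b]=\frac12\sum_b\mathbb E_s\big[(k(x)-k(x^b))(\ell_b-\ell'_b)\big].$$
Set $m_b=|\ell_b|+\sqrt{I_{ab}}$ and $\Sigma=\sum_bm_b$. By (13) and the exchangeability of $x$ and $x^b$,
$$|\varphi'(s)|\le\frac{\mathbb E_s[\mathbb 1_{\mathcal B_a}\Sigma]}{r-1}+\frac{\mathbb E_s\max_bm_b}{M-1}.$$

By (12), $\mathbb E_s\max_bm_b\le(\sum_b\mathbb E_sm_b^2)^{1/2}\le C\sqrt M/h$. Given $u$, the sum $\Sigma$ has mean $\bar\Sigma\le CM/h$ and variance at most $CM/h^2$. The inequality $z\le t+z^2/(4t)$, with $z=\Sigma-\bar\Sigma$ and $t=M/h$, therefore gives
$$\mathbb E_s[\mathbb 1_{\mathcal B_a}\Sigma]\le\frac{CM}h\,\mathbb P_s(\mathcal B_a)+\frac Ch .$$
Integrating over $s$, and using (3) and (12), we obtain
$$\int_{-4\varepsilon}^{4\varepsilon}|\varphi'(s)|\,\mathrm ds\le\frac{C\varepsilon}h\Big(\frac1r+\frac1{\sqrt M}\Big).\tag{14}$$

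**Step 4: accuracy forces it to move.** On a successful run, $k$ is the fraction of the other models that $\sigma$ places below $a$. If $u_a\in[3\varepsilon,4\varepsilon]$, this is at least the fraction with $u_b<2\varepsilon$. If $u_a\in[-4\varepsilon,-3\varepsilon]$, it is at most the fraction with $u_b\le-2\varepsilon$.

These two intervals are disjoint, and each has prior mass at least $1/16$. The $\mu$-averages of $\varphi$ over them thus differ by at least
$$\mu([-2\varepsilon,2\varepsilon])-16\delta\ge0.25-0.16=0.09 .$$
Comparing with (14) gives $h\le C\varepsilon/\min\{r,\sqrt M\}$. □

### B.5 Proof of Theorem 3

**Part (i).** Let $v$ be the common utility vector, and let $\bar u$ be the vector of mean utilities. If contexts are ignored, the outcomes are independent, with pooled probabilities $\bar p_{ab}\in[g(-1),g(1)]$. We have $|\bar p_{ab}-g(v_a-v_b)|\le\alpha$ and $|\bar u_a-v_a|\le\alpha$. Hence
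$$|g^{-1}(\bar p_{ab})-(\bar u_a-\bar u_b)|\le C\alpha .$$
So (1) holds for $\bar u$ with $h=n^{-1/2}+\alpha$. The two upper bounds use no other property of the data distribution.

**Part (ii).** Suppose that an algorithm succeeds with probability at least $p_0$ on every $\alpha$-heterogeneous population. Put $\varepsilon'=4\varepsilon$. Draw the $u_a-\frac12$ independently from $\mu_{8\varepsilon'}$, and draw the $\xi_{ab}$, $a<b$, independently from $\mu_1$.

Given $(u,\xi)$, define a random *type* $v\in[0,1]^M$. With probability $1-\alpha/2$, let $v=u$. Otherwise, choose a uniform residue $j$ modulo $M$, and match distinct models $a,b$ when $a+b\equiv j$. Then assign values independently across matched pairs and unmatched models:

- An unmatched model receives a uniform value in $\{0,\frac12,1\}$.
- For a matched pair $a<b$, draw $(v_a,v_b)$ uniformly from $\{(\frac12,0),(1,\frac12),(0,1)\}$. Then swap the two values with probability $(1-\xi_{ab})/2$.

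In this second case, every coordinate is uniform on $\{0,\frac12,1\}$. Two models that are not matched to each other have average win probability $1/2$. A matched pair has average win probability $\frac12+\chi\xi_{ab}$, where
$$\chi=\tfrac13\big(2g(\tfrac12)-g(1)-g(0)\big)>0$$
by the strict concavity of $g$ on $[0,\infty)$. Each pair is matched with probability $1/M$. Averaging over types gives $\mathbb Ev_a=(1-\alpha/2)u_a+\alpha/4$ and
$$\bar p_{ab}=\Big(1-\frac\alpha2\Big)g(u_a-u_b)+\frac\alpha4+\frac{\alpha\chi}{2M}\,\xi_{ab}.\tag{15}$$

Since $\mathcal D$ is nonatomic, we can partition the contexts into $m$ cells of equal mass. Give each cell an independent type. As $m\to\infty$ with $n$ fixed, the following hold with probability tending to one:

- the population is $\alpha$-heterogeneous;
- each mean utility is within $\varepsilon/2$ of $\mathbb Ev_a$;
- no two comparisons fall in the same cell.

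On the second event, $u_a-u_b>\varepsilon'$ implies a mean-utility gap above $\varepsilon$. A successful run is then $\varepsilon'$-accurate for $u$.

Given $(u,\xi)$ and contexts in distinct cells, averaging over the types makes the outcomes independent, with probabilities (15). Consider the limiting experiment in which the outcomes follow (15) and the contexts are drawn independently of them. Letting $m\to\infty$ shows that, in this experiment, the algorithm is $r$-consistent and $\varepsilon'$-accurate for $u$ with probability at least $p_0$. The contexts can now be treated as part of the seed, which we fix by averaging.

In (15), $\bar p_{ab}$ follows a location family with law $\mu_{\alpha\chi/(2M)}$. Its center is a $(\beta/4)$-Lipschitz function of $u_a-u_b$. The Fisher information of $X_{ab}$ is therefore at most $CM^2/\alpha^2$, however often the pair is compared.

We thus have an $h$-experiment with tolerance $\varepsilon'$ and $h=\alpha/(CM)$. If $C_1\ge C_0$, Section B.3 gives
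$$1\ge\frac{M^3h^2}{C_0\,\varepsilon'^2}\ge\frac{M\alpha^2}{CC_0\,\varepsilon^2}\ge\frac{C_1^2}{CC_0}.$$
This is false for sufficiently large $C_1$. □
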